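# Minimax Rates for Nonparametric Preference Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric preference completion, user $u$ gives item $i$ the rating $g_u(f(x_i,y_u))$, where the features are hidden, $f$ is Lipschitz, and $g_u$ is an unknown monotone function. From a random sample of ratings, one must rank all items for every user. Katz-Samuels and Scott introduced this model and proved consistency for dense samples. Under linear forms of their assumptions, we determine the minimax rate up to logarithmic factors and attain it in polynomial time. If the users lie in a $d$-dimensional space, each user rates about $m_1$ items, and each item is rated about $m_2$ times, then the optimal relative rank error is
$$\max\big\{m_1^{-2},\ (m_1m_2)^{-1/(d+1)},\ m_2^{-1/d}\big\}.$$
This holds down to polylogarithmically many ratings per user. We also give matching bounds for noisy ratings and for finely quantized ratings, and we identify the cost of not knowing the functions $g_u$.

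## 1 Introduction

People use rating scales in different ways, so a recommender system can often trust only the order of each person's ratings. Katz-Samuels and Scott (2018) modeled this by passing a Lipschitz latent variable model through a separate unknown monotone function for every user. They showed that a nearest neighbor method is consistent when the sampling probability is polynomially larger than $\min(n_1,n_2)^{-1/2}$, where $n_1$ and $n_2$ are the numbers of items and users. This leaves open how accurately the rankings can be learned, whether the best accuracy can be reached efficiently, and how much is lost by not knowing the scales.

We answer these questions for models satisfying linear forms of their assumptions. With noise level $\nu\in[0,1]$, we show that all pairs of items whose utilities differ by more than $\epsilon$ can be ordered correctly, for all users, if and only if
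$$\min\{m_1,\ m_2\epsilon^d\}\cdot\min\{1,\ m_1(\epsilon+\nu)\}\cdot\Big(\frac{\epsilon}{\epsilon+\nu}\Big)^2\gtrsim1,$$
up to logarithmic factors and for $\epsilon\gtrsim1/n_1$. There are three contributions. (i) We give a polynomial-time algorithm that succeeds under this condition, even when typical pairs of users have no rated item in common. (ii) We prove a matching lower bound for all estimators, and show that the middle factor is the price of the unknown scales. (iii) We prove corresponding bounds for ratings quantized by random thresholds.

Without noise, about $\epsilon^{-1/2}$ ratings per user suffice in every fixed dimension, provided there are enough users. Thus a user's ranking can be learned at a much finer resolution than the spacing between the items that the user has rated.

## 2 Related Work

The closest work is Katz-Samuels and Scott (2018), whose algorithm compares two users on the items both have rated. For the models studied here and sampling probability $p$, their bound is informative only when $\epsilon\gtrsim\max\{(n_1p^2)^{-1/2},(n_2p^2)^{-1/d}\}$. For example, if $n_1=n_2$, $d=2$ and $p=n_1^{-0.4}$, this gives $n_1^{-0.1}$, whereas the optimal rate is $n_1^{-0.3}$. Liu et al. (2018) show that Kendall-tau neighbors can be wrong under Plackett–Luce noise. They give a remedy for a one-dimensional model in which users rank a constant fraction of the items.

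Most other guarantees for collaborative ranking assume low rank (Park et al., 2015; Oh et al., 2015; Gunasekar et al., 2016). Villemaud et al. (2025) study unknown random thresholds when all users share one utility function.

When the rating scale is known, the problem is nonparametric matrix estimation. The neighbor method of Lee et al. (2016) needs overlapping ratings, and Borgs et al. (2017) remove this need under a rank assumption. Spectral and least squares estimators have mean squared error guarantees for sparse samples (Gao et al., 2016; Xu, 2018), and Yu (2021) obtains oracle rates when one side's features are observed. These results use the numerical values of the ratings. To our knowledge, no minimax rate was known for nonparametric preference completion.

Several of our tools are borrowed. The Copeland step is from Katz-Samuels and Scott. Using a rough ranking to reduce the variance of the next one follows the multistage sorting of Mao et al. (2018). Lee et al. (2014) proposed local low-rank fits for ranking, and Pilliat et al. (2023) use hierarchical refinement in crowdsourcing. Our max-norm argument follows Srebro and Shraibman (2005) and Guédon and Vershynin (2016). The reduction to comparison-based estimators adapts Moran et al. (1985). The main new ingredient is a test, built from a user's disagreements with a local consensus ranking, that halves the radius of a neighborhood at nearly optimal cost.

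## 3 Setup

**Notation:** Let $[k]=\{1,\dots,k\}$ and $n=n_1+n_2$. We write $B_t(y)$ for a closed ball and $e_i$ for a coordinate vector. The max-norm $\|W\|_{\max}$ is the minimum, over factorizations $W=AB^\top$, of the largest row norm of $A$ times the largest row norm of $B$. The numbers $d,K\ge1$ are fixed and known. The letters $c,C$ denote positive constants that depend only on $(d,K)$.

**Nonparametric Model:**

1. Item features $x_1,\dots,x_{n_1}\sim\mathcal P_{\mathcal X}$ and user features $y_1,\dots,y_{n_2}\sim\mathcal P_{\mathcal Y}$ are independent and hidden. The space $\mathcal X$ is arbitrary and $(\mathcal Y,d_{\mathcal Y})$ is a compact metric space. Put $d_{uv}=d_{\mathcal Y}(y_u,y_v)$.
2. The utilities are $F_{iu}=f(x_i,y_u)$, where $|f|\le K$ and $f$ is $1$-Lipschitz in $y$.
3. In the *continuous setting*, $H_{iu}=g_u(F_{iu}+\xi_{iu})$. Each $g_u$ is unknown and strictly increasing. The $\xi_{iu}$ are i.i.d. and independent of the features, with an unknown law of mean zero and variance at most $\nu^2\le1$. The case $\nu=0$ is the continuous model of Katz-Samuels and Scott.
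4. In the *discrete setting*, each user independently draws thresholds from a Poisson process of rate $L$ on $[-K,K]$. The rating $H_{iu}$ is one plus the number of $u$'s thresholds that are at most $F_{iu}$. Here we put $\nu=0$.
5. Each entry of $H$ belongs to the observed set $\Omega$ independently with probability $p$. Put $m_1=n_1p$ and $m_2=n_2p$.

**Task:** A ranking of an item set $I$ is a bijection $\pi:I\to[|I|]$, with larger values preferred. It is *$t$-accurate for $u$* if
$$F_{iu}>F_{ju}+t\quad\Longrightarrow\quad\pi(i)>\pi(j).$$
We seek a collection $\hat\sigma$ such that $\hat\sigma(\cdot,u)$ is $\epsilon$-accurate for every $u$, and then call $\hat\sigma$ $\epsilon$-accurate. For noiseless continuous ratings this is the criterion $\mathrm{dis}_\epsilon(\hat\sigma,H)=0$ of Katz-Samuels and Scott. For discrete ratings it implies that criterion.

Let $\sigma^*(\cdot,u)$ be the ranking by $F_{\cdot u}$. Any $\epsilon$-accurate $\hat\sigma$ satisfies
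$$|\hat\sigma(i,u)-\sigma^*(i,u)|\le\#\{j\ne i:|F_{ju}-F_{iu}|\le\epsilon\}.\tag{1}$$

## 4 Algorithm

Our algorithm, Zoom-Rank, keeps a neighborhood for each user and repeatedly halves its radius. A neighborhood of radius $h$ is pooled into an $O(h)$-accurate consensus ranking. Each member is then represented by the vector of its disagreements with that ranking. The means of these vectors are close to a matrix of constant rank, so a matrix fit separates nearby users from the rest.

Let $h_k=K2^{-k}$, let $T$ be the least integer with $h_T\le\epsilon/16$, and let $M=\lceil80\log n\rceil$. Split the items evenly into parts $P_1,P_2,P_3$, and split each part evenly into $TM$ blocks. The algorithm works on these blocks and on the three complements $[n_1]\setminus P_q$.

In the continuous setting, $i\succ_vj$ means $H_{iv}>H_{jv}$, and we put $L_0=\infty$.

In the discrete setting, we also split the thresholds. For every user, give each rating step $l\to l+1$ an independent uniform label in $\{0,\dots,TM\}$. On the $b$th block of a part, $i\succ_vj$ means that $H_{iv}>H_{jv}$ and some step between these ratings has label $b$. On the complements, use label $0$. The thresholds with different labels form independent Poisson processes of rate $L_0=L/(TM+1)$.

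In both settings, put $\gamma(t)=\min\{1,L_0t\}$. A relation $i\succ_vj$ is *observed* if $(i,v),(j,v)\in\Omega$. The Copeland ranking of a tournament orders the items by their numbers of wins.

**Algorithm 1: Zoom-Rank.**

1. For $q=1,2,3$:
   - Set $\mathcal N_0(u)=[n_2]$ for every $u$.
   - For $k=0,\dots,T-1$, take $M$ unused blocks of $P_q$. For every $u$ and $v\in\mathcal N_k(u)\setminus\{u\}$, put $U=(\mathcal N_k(u)\cup\mathcal N_k(v))\setminus\{u,v\}$ and run Neighbor-Test$(u,v,U,I,h_k)$ on each of these blocks $I$. Let $\mathcal N_{k+1}(u)$ consist of $u$ and those $v$ accepted by a majority.
   - Set $\pi_{u,q}=\text{Group-Rank}(\mathcal N_T(u),[n_1]\setminus P_q)$.
2. For each $u$, order every pair of items by the first $\pi_{u,q}$ that ranks both. Let $\hat\sigma(\cdot,u)$ be the Copeland ranking.

Group-Rank compares two items through their records against the other items. No user needs to have rated both.

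**Algorithm 2: Group-Rank$(U,I)$.** Split $U$ evenly into $TM$ folds and let $\pi$ be any ranking of $I$. Repeat the following $T$ times, with $M$ unused folds each time, and return $\pi$.

1. For each pair $i<i'$ in $I$, split $I\setminus\{i,i'\}$ into $A=\{j:\pi(j)>\pi(i)\}$ and $B=\{j:\pi(j)<\pi(i)\}$. For $k\in\{i,i'\}$, put
$$S_v(k)=\#\{j\in A:k\succ_vj\text{ is observed}\}-\#\{j\in B:j\succ_vk\text{ is observed}\}.$$
2. A fold votes for $i$ if the sum of $S_v(i)-S_v(i')$ over its users is positive, and otherwise for $i'$. The majority decides the pair.
3. Replace $\pi$ by the Copeland ranking of these decisions.

The last subroutine uses constants $R,r,\theta$, which depend only on $(d,K)$ and are fixed in Lemma 7.

**Algorithm 3: Neighbor-Test$(u,v,U,I,h)$.**

1. Let $\pi$ be the output of Group-Rank on $I$ and the odd-indexed users of $U$. Let $U'$ be the even-indexed users of $U$, and let $N=|I|$.
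2. For $a\in U'\cup\{u,v\}$, form
$$Z_a=\frac1{Np^2h\gamma(h)}\sum_{\pi(i)<\pi(j)}\mathbf 1\{i\succ_aj\text{ is observed}\}\,(e_i-e_j).$$
3. Let $Z^\circ$ be the matrix $[Z_a]_{a\in U'}$ with its row means subtracted. Let $\widehat W$ minimize $\|Z^\circ-W\|_F^2$ subject to $\|W\|_{\max}\le R$.
4. Draw $r$ users independently and uniformly from $U'$. Accept if
$$\widehat\Delta:=\max_{a,b\text{ drawn}}\frac1N\big\langle\operatorname{sign}(\widehat W_a-\widehat W_b),\,Z_u-Z_v\big\rangle\le\theta.$$

Step 3 is a semidefinite program, and Lemma 7 needs only an approximate minimizer. The running time is therefore polynomial in $n$, and also in $L$ for discrete ratings. The algorithm does not use $\nu$.

## 5 Analysis of Algorithm

Let $\rho(y,z)$ be the probability that $f(\cdot,y)$ and $f(\cdot,z)$ order two independent random items in the same way. Katz-Samuels and Scott assume that users are *discerning*, meaning that near ties are rare, and *discriminative*, meaning that distant users sometimes disagree. A rate requires quantitative versions, and we use linear ones.

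**Definition 1.** The model is *$(d,K)$-regular* if the following hold for all $y,z\in\mathcal Y$.

- **(R1)** For $x\sim\mathcal P_{\mathcal X}$, the variable $f(x,y)$ has a density that lies in $[1/K,K]$ on an interval $J_y$ and vanishes elsewhere.
- **(R2)** $1-\rho(y,z)\ge d_{\mathcal Y}(y,z)/K$.
- **(R3)** $t^d/K\le\mathcal P_{\mathcal Y}(B_t(y))\le Kt^d$ for $0<t\le1$.

These conditions imply $1/K\le|J_y|\le K$ and $\operatorname{diam}\mathcal Y\le K$. They restrict neither the rank of $F$ nor the dimension of $\mathcal X$. The next proposition gives examples. It also shows that, for noiseless continuous ratings, the lower density bound only fixes the units of $\epsilon$.

**Proposition 1.**

1. Suppose (R2) and (R3) hold and each $f(x,y)$ has density at most $K$, with distribution function $G_y$. Then $G_y(f(x,y))/(2K)$ defines a $(d,2K)$-regular model with almost surely the same rankings. For suitable $K$, this applies to $f(x,y)=x^\top y$ with uniform features on the sphere $S^d$, $d\ge2$.
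2. Let $y$ be uniform on $[0,1]^d$ with the sup norm, and let $K\ge2^d$. Let $x=(s,\ell)$, where $s$ is uniform on $[0,2]$ and $\ell$ is an independent random $1$-Lipschitz function with $\mathbb E|\ell(y)-\ell(z)|\ge2\|y-z\|_\infty/K$ for all $y,z$. Then $f(x,y)=\operatorname{dist}(s+\ell(y),2\mathbb Z)$ is $(d,K)$-regular, and $f(x,y)$ is uniform on $[0,1]$ for each $y$.

### 5.1 Continuous Ratings Setting

Define
$$V_{\rm cont}(\epsilon)=\min\{m_1,m_2\epsilon^d\}\,\min\{1,m_1(\epsilon+\nu)\}\Big(\frac\epsilon{\epsilon+\nu}\Big)^2.$$

**Theorem 1.** There is $C_0=C_0(d,K)$ with the following property. Suppose that the model is $(d,K)$-regular, that $C_0\log^3(n)/n_1\le\epsilon\le1$, and that
$$V_{\rm cont}(\epsilon)\ge C_0\log^4n.$$
Then, with probability at least $1-1/n$, the output of Zoom-Rank is $\epsilon$-accurate and
$$\max_{i,u}|\hat\sigma(i,u)-\sigma^*(i,u)|\le Cn_1\epsilon.$$

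**Corollary 1.** Suppose the model is regular, $\nu=0$ and $m_1\ge C_0\log^4n$. Put
$$\epsilon_{\rm cont}=\max\big\{m_1^{-2},\ (m_1m_2)^{-1/(d+1)},\ m_2^{-1/d}\big\}.$$
The conclusion of Theorem 1 holds for $\epsilon=C_0\log^4(n)\max\{\epsilon_{\rm cont},1/n_1\}$, if this is at most $1$.

There are three regimes.

| Regime | Rate | What limits the accuracy |
|---|---|---|
| $m_2\le m_1^d$ | $m_2^{-1/d}$ | Too few nearby users rate a given item. |
| $m_1^d\le m_2\le m_1^{2d+1}$ | $(m_1m_2)^{-1/(d+1)}$ | Those users rarely also rate an item of similar utility. |
| $m_2\ge m_1^{2d+1}$ | $m_1^{-2}$ | A user's own comparisons locate that user only to this precision. |

For constant $\nu$, the rate is instead $\max\{m_1^{-1/2},m_2^{-1/(d+2)}\}$.

We sketch the proof for $\nu=0$. A change of size $h$ in one rated item's utility alters the observed order with probability about $\min\{1,m_1h\}$. Counting only disagreements with an $O(h)$-accurate ranking removes the variance of all other comparisons. In a neighborhood of radius $h$, each user then supplies about $m_1\min\{1,m_1h\}$ informative ratings, and each item receives about $m_2h^d\min\{1,m_1h\}$. The neighborhood is covered by a constant number of much smaller balls, so polylogarithmic values of these two counts suffice to halve its radius. The constants are the same at every scale, and hence the errors do not compound.

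### 5.2 Discrete Ratings Setting

Define
$$V_{\rm disc}(\epsilon)=\min\{m_1,m_2\epsilon^d\}\,\min\{1,m_1\epsilon\}\,\min\{1,L\epsilon\}.$$

**Theorem 2.** Suppose that the model is $(d,K)$-regular, that $L\ge C_0\log^2n$, that $C_0\log^3(n)/n_1\le\epsilon\le1$, and that $V_{\rm disc}(\epsilon)\ge C_0\log^6n$. Then the conclusion of Theorem 1 holds in the discrete setting.

**Corollary 2.** Suppose the model is regular and $L\ge C_0\log^2n$. Put
$$\epsilon_{\rm disc}=\max\big\{(m_1\sqrt L)^{-1},\ (Lm_1m_2)^{-1/(d+2)},\ (Lm_2)^{-1/(d+1)}\big\}.$$
The conclusion holds for $\epsilon=C_0\log^6(n)\max\{\epsilon_{\rm disc},1/n_1\}$, if this is at most $1/L$.

The extra factor in $V_{\rm disc}$ is the chance that a threshold separates two items at distance $\epsilon$. Note that the algorithm also orders items that a user would rate equally. Some growth of $L$ is needed for a guarantee covering all users, since a user has no threshold at all with probability $e^{-2KL}$.

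## 6 A Matching Necessary Condition

The next theorem applies to every estimator, whatever its running time. It bounds the average rank error, so the average and the maximum error have the same rate.

**Theorem 3.** Let $d$ be an integer, $K\ge\max\{2^d,4d\}$, $p\le1/2$, $m_1\ge1$ and $1/n_1\le\epsilon\le1$. There is $c_0=c_0(d,K)>0$ with the following property. Suppose that either

- (a) the ratings are continuous with $N(0,\nu^2)$ noise, and $V_{\rm cont}(\epsilon)\le c_0/\log n$; or
- (b) the ratings are discrete, $\epsilon\le1/L$, and $V_{\rm disc}(\epsilon)\le c_0/\log n$.

Then for every estimator there is a $(d,K)$-regular model, including in case (a) a choice of the $g_u$, such that
$$\Pr(\hat\sigma\text{ is not }c_0\epsilon\text{-accurate})\ge c_0,\qquad\frac1{n_1n_2}\sum_{i,u}\mathbb E|\hat\sigma(i,u)-\sigma^*(i,u)|\ge c_0n_1\epsilon.$$

For $\nu=0$ and $a\le1$, we have $V_{\rm cont}(a\epsilon_{\rm cont})\le a$ and $V_{\rm disc}(a\epsilon_{\rm disc})\le a$. So Corollaries 1 and 2 give the minimax rates, up to logarithmic factors, throughout the stated ranges of $\epsilon$. The proof either moves one user by about $\epsilon$, or changes one item's utility on a cube of side about $\epsilon$, and shows that the data barely change.

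We can now isolate the cost of the unknown scales.

**Proposition 2.** Suppose it is known that $g_u(z)=z$ for all $u$. Then Theorem 1, for a variant of Zoom-Rank, and Theorem 3(a) both hold with the factor $\min\{1,m_1(\epsilon+\nu)\}$ deleted from $V_{\rm cont}$.

Thus unknown scales cost at most logarithmic factors when $\epsilon+\nu\ge1/m_1$. Below that level, they reduce the effective sample size by the factor $m_1(\epsilon+\nu)$.

These results have limits. The constants grow rapidly with $d$, and the logarithms are not optimized. We do not determine the rate without (R2), for a constant number of rating levels, or for errors below polylogarithmically many positions.

## Appendix A: Outline

Appendix B derives the results of Section 5 from the lemmas in Appendix C. Appendix D proves Theorem 3, and Appendix E proves the propositions. Standard inequalities are collected in Appendix F.

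## Appendix B: Proofs for Section 5

We treat both settings together. Let $I$ be a block or a complement, let $N=|I|$, and define
$$\lambda(t)=\gamma(t)\min\{1,Np(t+\nu)\}\Big(\frac t{t+\nu}\Big)^2.$$
This function is nondecreasing and at most $1$, and $\lambda(at)\ge a^3\lambda(t)$ for $a\le1$.

We have $TM\le C\log^2n$, $N\ge cn_1/\log^2n$ and $h_T>\epsilon/32$. So the hypotheses of either theorem give, for all $h\ge h_T$,
$$Np\lambda(h)\ge cC_0,\qquad n_2h^dp\lambda(h)\ge cC_0\log^2n,\qquad L_0\ge cC_0.\tag{2}$$

Put $t_0=\eta_0\epsilon$. All other constants are chosen first, then $\eta_0$ is taken small, and finally $C_0$ is taken large. In particular, $c$ and $C$ never depend on $\eta_0$ or $C_0$, and $t_0$ is smaller than every fixed multiple of $h_T$ that occurs below. The hypotheses also force $n$ to be large.

Let $\mathcal E$ be the event that the following hold for all such $I$ and all users $u,v$.

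- **(E1)** Every interval of length $t\ge t_0$ contains at most $CNt$ of the values $F_{iu}$, $i\in I$. If the interval lies in $J_{y_u}$, it contains at least $cNt+2$ of them.
- **(E2)** If $d_{uv}\ge t_0$, then $F_{\cdot u}$ and $F_{\cdot v}$ order at least $cN^2d_{uv}$ pairs in $I$ oppositely.
- **(E3)** For $t_0\le t\le2K$, the number of users of each parity within distance $t$ of $u$ is between $cn_2t^d+2$ and $Cn_2t^d$.

**Proof of Theorems 1 and 2.** By Lemma 1, $\Pr(\mathcal E)\ge1-1/(2n)$. Condition on features in $\mathcal E$ and fix $q$. With $\beta$ from Lemma 7, we prove by induction that
$$\{v:d_{uv}\le\beta h_k\}\subseteq\mathcal N_k(u)\subseteq\{v:d_{uv}\le h_k\}\quad\text{for all }u.\tag{3}$$
This holds for $k=0$ because $\operatorname{diam}\mathcal Y\le K$.

Suppose (3) holds at stage $k$. Given the features, different blocks of $P_q$ use independent sampling indicators, noise variables and thresholds. The $M$ new blocks are thus independent of each other and of $\mathcal N_k$. By (3), every call to Neighbor-Test satisfies the hypotheses of Lemma 7. Except with probability $e^{-M/8}\le n^{-10}$, the majority accepts if $d_{uv}\le\beta h_k$ and rejects if $d_{uv}>h_k/2$. A union bound over pairs gives (3) at stage $k+1$.

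The comparisons on $[n_1]\setminus P_q$ are likewise independent of $\mathcal N_T$. By (2), (3), (E3) and Lemma 4, each $\pi_{u,q}$ is $8h_T$-accurate except with probability $n^{-7}$. Over all stages, users and values of $q$, the failure probabilities sum to less than $1/(2n)$.

Every pair of items avoids some $P_q$. Lemma 2 therefore shows that $\hat\sigma$ is $16h_T$-accurate, and $16h_T\le\epsilon$. The rank bound follows from (1) and (E1). ∎

**Proof of Corollaries 1 and 2.** For $\nu=0$,
$$V_{\rm cont}(\epsilon)=\min\{m_1,\ m_1^2\epsilon,\ m_2\epsilon^d,\ m_1m_2\epsilon^{d+1}\}.$$
For $\epsilon\le1/L$, $V_{\rm disc}(\epsilon)$ is $L\epsilon$ times the same minimum. Substitute the stated values of $\epsilon$. ∎

## Appendix C: Technical Lemmas

### C.1 Lemmas Common to Both Settings

**Lemma 1.** $\Pr(\mathcal E)\ge1-1/(2n)$.

*Proof.* By taking $C_0$ large, we make $Nt_0$ and $n_2t_0^d$ exceed any required multiple of $\log n$.

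For (E1), cover $[-K,K]$ by a grid of intervals of length $t_0/3$. Given $y_u$, each cell has expected count at most $KNt_0/3$, and each cell inside $J_{y_u}$ has expected count at least $Nt_0/(3K)$. Apply the Chernoff bound to the cells and sum over them.

For (E2), condition on $y_u,y_v$. The fraction of discordant pairs is a U-statistic with mean at least $d_{uv}/K$, so (F1) applies.

For (E3), condition on $y_u$ and apply the Chernoff bound and (R3) at dyadic radii. There are polynomially many events in total, so a union bound finishes the proof. ∎

From now on the features are fixed in $\mathcal E$. In both settings,
$$\Pr(i\succ_vj)=\phi(\delta^v_{ij}),\qquad\text{where }\delta^v_{ij}=F_{iv}-F_{jv}\text{ and }\phi(\delta)=\Pr(\zeta<\delta).$$
For continuous ratings, $\zeta$ is the difference of two independent noise variables. For discrete ratings, $\zeta$ is exponential with rate $L_0$. Discarding a null set of features, we assume that no $\delta^v_{ij}$ with $i\ne j$ is an atom of $\zeta$.

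For $h\ge h_T$ and a fixed ranking $\pi$, define $Z_a$ as in Algorithm 3. Its conditional mean given all the relations $\succ_a$, and its mean, are
$$\bar Z_a=\frac1{Nh\gamma(h)}\sum_{\pi(i)<\pi(j)}\mathbf 1\{i\succ_aj\}(e_i-e_j),\qquad\mu_a=\frac1{Nh\gamma(h)}\sum_{\pi(i)<\pi(j)}\phi(\delta^a_{ij})(e_i-e_j).$$
Put $\chi=(Np\lambda(h))^{-1}+L_0^{-1}+t_0$. By (2), we can make $\chi$ smaller than any given constant.

We use three properties. They are proved in Lemmas 8 and 9, which rely only on Lemmas 1, 3 and 5.

- **(P1)** For any partition $A,B$ of $I\setminus\{i,i'\}$, if $w=\delta^v_{ii'}\ge3t_0$, then $\mathbb E[S_v(i)-S_v(i')]\ge cp^2Nw\gamma(w)$.
- **(P2)** If $h/2<d_{uv}\le h$, then $\|\mu_u-\mu_v\|_1\ge c_1N$, where $c_1=c_1(d,K)>0$.
- **(P3)** If $\pi$ is $20h$-accurate for $a$ and $\psi\in[-1,1]^I$, then $\operatorname{Var}(\psi^\top\bar Z_a/N)\le C\chi$.

**Lemma 2** (Katz-Samuels and Scott, 2018). If $i$ beats $j$ in a tournament whenever $F_{iu}>F_{ju}+t$, then its Copeland ranking is $2t$-accurate for $u$.

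*Proof.* Let $F_{iu}>F_{ju}+2t$. If $j$ beats $k$, then $F_{ku}\le F_{ju}+t<F_{iu}-t$, so $i$ beats $k$. Since $i$ also beats $j$, it has more wins. ∎

The next lemma quantifies the variance reduction.

**Lemma 3.** Fix a user $v$, an item $k\in I$ and $t\ge t_0$. Let $A,B\subseteq I\setminus\{k\}$ be disjoint, with $F_{jv}\ge F_{kv}-t$ on $A$ and $F_{jv}\le F_{kv}+t$ on $B$. Put
$$D=\#\{j\in A:k\succ_vj\}+\#\{j\in B:j\succ_vk\},$$
and let $\tilde D$ count only the observed relations among these. Then
$$\frac{\mathbb E\tilde D^2}{p^4}\le\frac{\mathbb ED}{p^2}+\frac{\mathbb ED^2}p\le C\,\frac{(Nt\gamma(t))^2}{p\lambda(t)}.$$

*Proof.* The first inequality follows from $\mathbb E[\tilde D^2\mid D]=p^2D+p^3D(D-1)$. By the definition of $\lambda$, the second follows from
$$\mathbb ED\le CN(t+\nu)\gamma(t),\qquad\mathbb ED^2\le CN^2(t+\nu)^2\gamma(t).\tag{4}$$

For continuous ratings, $j$ is counted only if $|F_{jv}-F_{kv}|\le t+|\xi_{kv}|+|\xi_{jv}|$. Given $\xi_{kv}$, these events are independent. The $\xi_{jv}$ have a common law, so by (E1) the probabilities of these events sum to at most $Q=CN(t+|\xi_{kv}|+\nu)$. The first two conditional moments of $D$ are thus at most $Q$ and $Q+Q^2$. Averaging over $\xi_{kv}$ and using $Nt\ge1$ gives (4).

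For discrete ratings, $j$ is counted only if $|F_{jv}-F_{kv}|\le t$, so $D\le CNt$. Moreover, $D=0$ unless a threshold with the relevant label lies within $t$ of $F_{kv}$. That event has probability at most $2\gamma(t)$, which gives (4). ∎

**Lemma 4.** Let $h\ge h_T$. Let $U$ be a fixed set of users within distance $h$ of $u$, with $|U|p\lambda(h)\ge C\log^2n$ for a large enough $C$. Then Group-Rank$(U,I)$ is $8h$-accurate for $u$ with probability at least $1-n^{-7}$.

*Proof.* Suppose the current $\pi$ is $t$-accurate for $u$, where $t\ge16h$. The unused folds are independent of $\pi$. Consider a pair with $w=|F_{iu}-F_{i'u}|>t/4$. For every $v\in U$, the gap $\delta^v_{ii'}$ has the same sign as $\delta^u_{ii'}$, and its size is at least $w-2h\ge w/2$. By (P1), $\mathbb E[S_v(i)-S_v(i')]$ has that sign and size at least $cp^2Nw\gamma(w)$.

Since $t+w+2h\le6w$, Lemma 3 applies to both $i$ and $i'$ with parameter $6w$. Hence
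$$\operatorname{Var}\big(S_v(i)-S_v(i')\big)\le C\,\frac{(p^2Nw\gamma(w))^2}{p\lambda(h)}.$$
By Chebyshev's inequality, a fold votes wrongly with probability at most $CTM/(|U|p\lambda(h))\le1/4$. The majority errs with probability at most $n^{-10}$. If it errs on no such pair, Lemma 2 shows that the new ranking is $t/2$-accurate.

The initial ranking is $K$-accurate. By induction, the ranking after $l$ rounds is $\max\{K2^{-l},8h\}$-accurate. Take $l=T$ and a union bound over pairs and rounds. ∎

**Lemma 5.** Let $h\ge h_T$ and $h/2<d_{uv}\le h$. There are a constant $\kappa>0$ and a set $\mathcal D$ of at least $cN^2h$ pairs $(i,j)$ in $I$ with $\delta^u_{ij}>\kappa h$ and $\delta^v_{ij}<-\kappa h$. Each item lies in at most $CNh$ of these pairs.

*Proof.* By (E2), there are at least $cN^2h$ discordant pairs. By (E1), at most $C\kappa N^2h$ pairs have a gap of size at most $\kappa h$ for $u$ or for $v$. Choose $\kappa$ small and discard those pairs. A discordant pair has $|\delta^u_{ij}|\le2h$, so (E1) also gives the last claim. ∎

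**Lemma 6.** Suppose $\pi$ is $20h$-accurate for $a$ and $b$. For a constant $C_1$, all $k\in I$ and all $\psi\in[-1,1]^I$,
$$\|\mu_a-\mu_b\|_\infty\le C_1\frac{\max\{d_{ab},t_0\}}h,\qquad\mathbb EZ_a(k)^2\le\frac C{p\lambda(h)},\qquad\operatorname{Var}\Big(\frac{\psi^\top Z_a}N\Big)\le C\chi.$$

*Proof.* Let $t=\max\{d_{ab},t_0\}$. If $\pi(i)<\pi(j)$, then $\delta^a_{ij}$ and $\delta^b_{ij}$ are at most $20h$ and differ by at most $2t$. Thus
$$|\phi(\delta^a_{ij})-\phi(\delta^b_{ij})|\le\Pr\big(|\zeta-\delta^a_{ij}|\le2t,\ \zeta<20h\big).$$
For each value of $\zeta$, (E1) shows that at most $CNt$ pairs containing $k$ satisfy the first condition. The sum over the pairs containing $k$ is therefore at most $CNt\phi(20h)\le CNt\gamma(h)$. This is the first bound.

Let $D_k$ count the pairs containing $k$ with $\pi(i)<\pi(j)$ and $i\succ_aj$. Lemma 3 applies to $D_k$ with parameter $20h$, taking $A$ and $B$ to be the items above and below $k$ in $\pi$. This gives the second bound.

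For the third, condition on all the relations $\succ_a$. Disjoint pairs are observed independently, so
$$\operatorname{Var}\Big(\frac{\psi^\top Z_a}N\,\Big|\,\succ_a\Big)\le\frac4{(N^2h\gamma(h))^2}\sum_{k\in I}\Big(\frac{D_k}{p^2}+\frac{D_k^2}p\Big).$$
By Lemma 3, the expectation of the right side is at most $C/(Np\lambda(h))$. The variance of the conditional mean is bounded by (P3). ∎

**Lemma 7.** There are constants $\beta\in(0,1]$ and $R,r,\theta$ with the following property. Let $h_T\le h\le K$ and $d_{uv}\le h$. Let $U$ be a fixed set of users, not containing $u$ or $v$, all within $2h$ of $u$. Suppose $U$ contains every other user within $\beta h$ of $u$ or of $v$. Then, with probability at least $3/4$, Neighbor-Test accepts if $d_{uv}\le\beta h$ and rejects if $d_{uv}>h/2$.

*Proof.* Put $\theta=c_1/2$, $\eta=c_1/20$ and $\beta=\min\{1,\eta/C_1\}$.

By (E3), $U$ has at least $cn_2h^d$ users of each parity. Also, the users within $\beta h$ of $u$ make up at least a constant fraction $\alpha>0$ of $U'$, and the same holds for $v$. By (2) and Lemma 4, $\pi$ is $16h$-accurate for $u$ except with probability $n^{-7}$. It is then $20h$-accurate for every user in $U'\cup\{u,v\}$. Condition on such a $\pi$. The vectors $Z_a$ are independent, and Lemma 6 applies.

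**Step 1: the means are close to a matrix of bounded max-norm.** Let $\mu^\circ=\mathbb EZ^\circ$. Users in $U'$ are within $4h$ of each other, so the entries of $\mu^\circ$ are at most $4C_1$ in size. Choose $\eta'\le1/K$ with $(C_1^2+1)\eta'^2\le\alpha\eta^2/80$.

Take a maximal subset of $U'$ with pairwise distances greater than $\eta'h$. The balls of radius $\eta'h/2$ around its members are disjoint and lie in $B_{3h}(y_u)$. By (R3), it has at most $k_0=K^2(6/\eta')^d$ members.

Replace each column of $\mu^\circ$ by the column of the nearest member. The resulting matrix $W^*$ is entrywise within $C_1\eta'$ of $\mu^\circ$. It is the product of a matrix with at most $k_0$ columns and a membership matrix, so $\|W^*\|_{\max}\le R:=4C_1\sqrt{k_0}$.

**Step 2: the fit is accurate on average.** Let $\Xi$ have columns $Z_a-\mu_a$, $a\in U'$. Suppose $\widehat W$ is feasible and its objective value is within $\eta'^2N|U'|$ of the minimum. Comparing it with $W^*$ and expanding the squares gives
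$$\|\widehat W-\mu^\circ\|_F^2\le(C_1^2+1)\eta'^2N|U'|+2\langle Z^\circ-\mu^\circ,\widehat W-W^*\rangle.$$
Subtracting row means at most doubles the norm $\|\cdot\|_{\infty\to1}$ defined in (F5). So by (F5) the last term is at most $16R\|\Xi\|_{\infty\to1}$. By (F4) and Lemma 6,
$$\mathbb E\|\Xi\|_{\infty\to1}\le\max_{\psi\in\{\pm1\}^I}\sum_a\mathbb E|\psi^\top\Xi_a|+2\sum_{k\in I}\Big(\sum_a\mathbb E\,\Xi_a(k)^2\Big)^{1/2}\le CN|U'|\Big(\sqrt\chi+\frac1{\sqrt{|U'|p\lambda(h)}}\Big).$$
For small $\eta_0$ and large $C_0$, it follows that $\mathbb E\|\widehat W-\mu^\circ\|_F^2\le\alpha\eta^2N|U'|/40$.

Call $a$ *good* if $\|\widehat W_a-\mu^\circ_a\|_1\le\eta N$. A column that is not good contributes more than $\eta^2N$ to the squared error. By Markov's inequality, with probability at least $19/20$, all but a fraction $\alpha/2$ of $U'$ is good.

**Step 3: a drawn pair separates $u$ from $v$.** Choose $r$ with $2(1-\alpha/2)^r\le1/20$. Except with a further probability $1/20$, we draw a good $a$ within $\beta h$ of $u$ and a good $b$ within $\beta h$ of $v$. By Lemma 6 and the choice of $\beta$,
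$$\|(\widehat W_a-\widehat W_b)-(\mu_u-\mu_v)\|_1\le4\eta N.$$
So $\psi=\operatorname{sign}(\widehat W_a-\widehat W_b)$ satisfies $\psi^\top(\mu_u-\mu_v)\ge\|\mu_u-\mu_v\|_1-8\eta N$.

The at most $r^2$ sign vectors are independent of $Z_u$ and $Z_v$. By Chebyshev's inequality, except with probability $Cr^2\chi/\eta^2\le1/20$, every statistic $\psi^\top(Z_u-Z_v)/N$ is within $\eta$ of its conditional mean. Then
$$\frac{\|\mu_u-\mu_v\|_1}N-9\eta\le\widehat\Delta\le\frac{\|\mu_u-\mu_v\|_1}N+\eta.$$
If $d_{uv}\le\beta h$, the right side is at most $2\eta<\theta$. If $d_{uv}>h/2$, (P2) shows that the left side is at least $c_1-9\eta>\theta$. The total failure probability is at most $3/20+n^{-7}\le1/4$. ∎

### C.2 Lemma for the Continuous Ratings Setting

**Lemma 8.** Properties (P1)–(P3) hold for continuous ratings.

*Proof.* Here $\gamma=1$. We first show that, for $z,z'\in J_{y_v}$ with $z-z'\ge2t_0$,
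$$\sum_j\big[\phi(z-F_{jv})-\phi(z'-F_{jv})\big]\ge cN(z-z'),\tag{5}$$
where the sum is over $I$ with at most two items omitted.

The left side equals $\mathbb E\,\#\{j:F_{jv}\in[z'-\zeta,z-\zeta)\}$. Suppose the midpoint of $[z',z]$ lies in the upper half of $J_{y_v}$; the other case is symmetric. When $0\le\zeta\le1/(2K)$, the upper half of the shifted interval lies in $J_{y_v}$. The count is then at least $cN(z-z')$ by (E1).

The noise lies in $[-2,2]$ with probability at least $3/4$, so some interval of length $1/(2K)$ has noise mass at least $c$. Since $\zeta$ is symmetric, $\Pr(0\le\zeta\le1/(2K))\ge c^2/2$. This proves (5).

*(P1).* Since $\phi(\delta^v_{kj})+\phi(\delta^v_{jk})=1$,
$$\mathbb ES_v(k)=p^2\Big(\sum_{j\in A\cup B}\phi(F_{kv}-F_{jv})-|B|\Big).$$
Now apply (5).

*(P2).* Put $\Phi_a(i)=\sum_{j\in I}\phi(F_{ia}-F_{ja})$, which is nondecreasing in $F_{ia}$. The same identity gives $\Delta:=\mu_u-\mu_v=(\Phi_u-\Phi_v)/(Nh)$. For $(i,j)\in\mathcal D$, (5) gives $\Phi_u(i)-\Phi_u(j)\ge cNh$, while $\Phi_v(i)\le\Phi_v(j)$. Thus $|\Delta(i)|+|\Delta(j)|\ge c$. Summing over $\mathcal D$ and using Lemma 5 gives $CNh\|\Delta\|_1\ge cN^2h$.

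*(P3).* Resampling $\xi_{ka}$ changes $Nh\,\psi^\top\bar Z_a$ by at most $2(D_k+D_k')$, where $D_k$ and $D_k'$ count the disagreements with $\pi$ involving $k$ before and after. By (F3) and Lemma 3, its variance is at most $8\sum_k\mathbb ED_k^2\le CN^3h^2/\lambda(h)$. Divide by $(N^2h)^2$. ∎

### C.3 Lemma for the Discrete Ratings Setting

**Lemma 9.** Properties (P1)–(P3) hold for discrete ratings.

*Proof.* Here $\phi(\delta)=0$ for $\delta\le0$, and $\phi(\delta)=1-e^{-L_0\delta}\in[\gamma(\delta)/2,\gamma(\delta)]$ for $\delta>0$.

*(P1).* We have
$$p^{-2}\,\mathbb ES_v(k)=\sum_{j\in A}\phi(F_{kv}-F_{jv})-\sum_{j\in B}\phi(F_{jv}-F_{kv}).$$
Each item's contribution is nondecreasing in $F_{kv}$. At least $cNw$ items lie in the middle third of $[F_{i'v},F_{iv}]$. Each of them adds at least $\phi(w/3)$ to the difference, whether it belongs to $A$ or to $B$.

*(P2).* Restricting the columns of $F$ to $I$,
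$$\langle\mu_u-\mu_v,F_{\cdot u}-F_{\cdot v}\rangle=\frac1{Nh\gamma(h)}\sum_{\pi(i)<\pi(j)}\big(\phi(\delta^u_{ij})-\phi(\delta^v_{ij})\big)(\delta^u_{ij}-\delta^v_{ij}).$$
All terms are nonnegative. Each pair of $\mathcal D$, in either orientation, contributes at least $2\kappa h\,\phi(\kappa h)\ge ch\gamma(h)$. So the right side is at least $cNh$. The left side is at most $h\|\mu_u-\mu_v\|_1$.

*(P3).* Put $X=Nh\gamma(h)\,\psi^\top\bar Z_a$. Only pairs with $0<\delta^a_{ij}\le20h$ contribute, and there are at most $CN^2h$ of them. The indicator of $i\succ_aj$ depends only on the thresholds in $(F_{ja},F_{ia}]$. By (E1), this interval meets the intervals of at most $C(Nh)^2$ contributing pairs. The covariance of this indicator with any other indicator is at most $\min\{\phi(\delta^a_{ij}),1-\phi(\delta^a_{ij})\}$ in size. Therefore
$$\operatorname{Var}X\le C(Nh)^2\sum_{0<\delta^a_{ij}\le20h}\min\{L_0\delta^a_{ij},\ e^{-L_0\delta^a_{ij}}\}.$$

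If $L_0h\le1$, the sum is at most $CN^2h^2L_0$, so $\operatorname{Var}X\le C(N^2h\gamma(h))^2/L_0$.

If $L_0h>1$, then $\gamma(h)=1$. For each $i$, group the gaps into intervals of length $L_0^{-1}+t_0$. By (E1) and a geometric series, the sum is at most $CN^2(L_0^{-1}+t_0)$.

In both cases, $\operatorname{Var}X\le C\chi\,(N^2h\gamma(h))^2$. ∎

## Appendix D: Proofs for Section 6

We first show that, when the $g_u$ are arbitrary, the values of the ratings are no more useful than their order.

**Lemma 10.** Fix a regular model in the continuous setting, an estimator and $\delta>0$. There are random strictly increasing functions $g_u$, independent of everything else, and a second estimator that uses only $\Omega$ and the order of each user's observed ratings, such that the two outputs can be coupled to agree with probability at least $1-3\delta$.

*Proof.* A *pattern* is a set $\Omega$ together with a strict order on the observed entries of each column. There are finitely many patterns. Given a pattern and a set of $|\Omega|$ positive integers, fill the entries in increasing order, one column after another, following the pattern. Add independent uniform $[0,1/2]$ variables to the entries and run the estimator.

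Color the integer set by the resulting output law, using finitely many classes of total variation diameter at most $\delta$. Applying the infinite Ramsey theorem once for each pattern gives an infinite set $\mathcal A\subseteq\mathbb N$ on which every one of these colorings is constant. The second estimator runs the above procedure with the smallest elements of $\mathcal A$.

Partition $\mathbb R$ into finitely many intervals $Q$ so that, with probability at least $1-\delta$, no two values $F_{iu}+\xi_{iu}$ in one column share an interval. Choose $a_{u,Q}\in\mathcal A$ strictly increasing in the lexicographic order of $(u,Q)$. With independent uniform $[0,1/2]$ variables $U_{u,Q}$, put
$$g_u(z)=a_{u,Q}+U_{u,Q}+\delta'z\qquad(z\in Q).$$
These functions are strictly increasing. For small enough $\delta'>0$, deleting the last term changes the joint law of the features, the noise and the data by at most $\delta$ in total variation. After the deletion, and when the intervals are distinct, the input is generated as above from a subset of $\mathcal A$. The two conditional output laws then differ by at most $\delta$. ∎

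**Proof of Theorem 3.** In case (a), we first consider estimators that use only the pattern.

**The model.** Divide $[0,1]^d$ into cubes of side $1/\lceil1/\epsilon\rceil\in[\epsilon/2,\epsilon]$, and let $Q(y)$ be the cube containing $y$. Use Proposition 1(2) with
$$\ell(y)=\tfrac12y^{(k)}+\tfrac12b_{Q(y)}\operatorname{dist}(y,\partial Q(y)).$$
Here $y^{(k)}$ is the $k$th coordinate, $k$ is uniform on $[d]$, and the $b_Q$ are independent uniform signs. This function is $1$-Lipschitz. Jensen's inequality over the signs gives $\mathbb E|\ell(y)-\ell(z)|\ge\|y-z\|_\infty/(2d)$, so the model is regular.

**The perturbation.** Fix $(i,u)$ and put $m=\min\{m_1,m_2\epsilon^d\}$. If $m=m_1$, redraw $y_u$ uniformly within its cube. Otherwise, flip item $i$'s sign on the cube $Q(y_u)$. Both operations preserve the law of the features. We mark the perturbed quantities with primes.

The matrices $F$ and $F'$ differ by at most $\epsilon$ entrywise, and only on a set $\mathcal S$ determined by the user features. This set is column $u$ in the first case and $\{(i,v):y_v\in Q(y_u)\}$ in the second. Condition on $(i,u)\notin\Omega$, which has probability at least $1/2$. Then $\mathbb E|\mathcal S\cap\Omega|\le m$.

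**The rank changes.** Let $X$ be the change in $\sigma^*(i,u)$. Given the old and new features of $i$ and $u$, it is a sum of $n_1-1$ i.i.d. terms in $\{0,\pm1\}$. Each has mean $F'_{iu}-F_{iu}$ and is nonzero with probability at most $4\epsilon$.

Under either perturbation, item $i$'s value of $\ell(y_u)$ changes by at least $c\epsilon$ in expected size. By (7) in Appendix E, $\mathbb E|F'_{iu}-F_{iu}|\ge c\epsilon$. Since $n_1\ge2$ and $n_1\epsilon\ge1$,
$$\mathbb E|X|\ge cn_1\epsilon,\qquad\mathbb EX^2\le20(n_1\epsilon)^2.$$
The Paley–Zygmund inequality gives constants $c_2,c_3>0$ with $\Pr(|X|\ge2c_2n_1\epsilon)\ge c_3$.

**The data barely change.** Given $\Omega$ and both sets of features, let $\tau$ be the total variation distance between the two laws of the data. We show that $\mathbb E\tau\le c_3/2$ when $c_0$ is small.

For an entry of $\mathcal S\cap\Omega$, let $G$ be the distance in $F$ to the nearest other observed entry of its column, capped at $1$. Given the user features, each column of $F$ has i.i.d. uniform entries. Hence
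$$\Pr(G\le t)\le2m_1t,\qquad\mathbb E\big[G^{-1}\mathbf 1\{G>2\epsilon\}\big]\le1+2m_1\log(1/\epsilon)\le Cm_1\log n.\tag{6}$$

*Case (a).* Put $b=C\nu\sqrt{\log n}$, with $C$ so large that all the noise variables are at most $b$ in size except with probability $c_3/4$. Call an entry of $\mathcal S\cap\Omega$ *crowded* if $G\le2\epsilon+2b$, and let $Y$ be the number of crowded entries. Let $F''$ equal $F'$ on the crowded entries and $F$ elsewhere.

With the same noise, bounded by $b$, the matrices $F'$ and $F''$ give the same pattern. By (F6), the observed noisy values under $F''$ and $F$ are within total variation distance $2\sqrt Y\epsilon/(\epsilon+\nu)$. By (6), $\mathbb EY\le Cm\min\{1,m_1(\epsilon+\nu)\}\log n$. Therefore
$$\mathbb E\tau\le c_3/4+C\sqrt{V_{\rm cont}(\epsilon)\log n}\le c_3/2.$$

*Case (b).* If we keep the same thresholds, moving an entry changes its rating with probability at most $L\epsilon$. When $m_1\epsilon\ge1$, this already gives $\mathbb E\tau\le mL\epsilon=V_{\rm disc}(\epsilon)$.

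Otherwise $V_{\rm disc}(\epsilon)=mm_1L\epsilon^2$. Call an entry crowded if $G\le2\epsilon$. Now let $F''$ equal $F$ on the crowded entries and $F'$ elsewhere. By (6) and the same coupling, the expected distance between the data under $F'$ and $F''$ is at most $4V_{\rm disc}(\epsilon)$.

The matrices $F$ and $F''$ order the observed entries identically. The ratings are determined by the independent Poisson counts in the gaps between consecutive observed entries, starting from $-K$. A gap that changes is adjacent to an uncrowded entry, has length at least that entry's $G$, and changes by at most $2\epsilon$. By (F6), the Kullback–Leibler divergence is at most the sum of $8L\epsilon^2/G$ over the uncrowded entries. Using (6) and Pinsker's inequality,
$$\mathbb E\tau\le4V_{\rm disc}(\epsilon)+C\sqrt{V_{\rm disc}(\epsilon)\log n}\le c_3/2.$$

**Conclusion.** Say that the estimator *errs* at $(i,u)$ if its rank error there is at least $c_2n_1\epsilon$. When $|X|\ge2c_2n_1\epsilon$, the conditional probabilities of erring under the two sets of features sum to at least $1-\tau$. The two sets have the same law, so the probability of erring given $(i,u)\notin\Omega$ is at least $(c_3-\mathbb E\tau)/2\ge c_3/4$. Unconditionally it is at least $c_3/8$, for every $(i,u)$.

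For a general estimator in case (a), apply Lemma 10 with $\delta=c_3/48$. For some realization of the $g_u$, the probability of erring, averaged over $(i,u)$, is at least $c_3/16$. This proves the bound on the average rank error.

Finally, if $\hat\sigma$ is $c_0\epsilon$-accurate, then by (1) its error at $(i,u)$ is at most a count with mean at most $2c_0n_1\epsilon$. By Markov's inequality, $\hat\sigma$ is $c_0\epsilon$-accurate and errs at $(i,u)$ with probability at most $2c_0/c_2$. So it fails to be $c_0\epsilon$-accurate with probability at least $c_3/16-2c_0/c_2\ge c_0$. ∎

## Appendix E: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (1) Each $G_y$ is $K$-Lipschitz, and $\sup_a|G_y(a)-G_z(a)|\le Kd_{\mathcal Y}(y,z)$. So $G_y(f(x,y))$ is $2K$-Lipschitz in $y$. It is uniform on $[0,1]$ for each $y$, so it almost surely creates no ties and preserves the rankings.

On $S^d$ with the geodesic metric, $x^\top y$ has density proportional to $(1-s^2)^{d/2-1}$, which is bounded for $d\ge2$. The difference of two random items is rotation invariant, so $1-\rho(y,z)=d_{\mathcal Y}(y,z)/\pi$. Condition (R3) is the usual volume estimate for caps.

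(2) Uniformity of $f(x,y)$ and (R3) are immediate. For $|a|\le1$, direct integration gives
$$\mathbb E_s\big|\operatorname{dist}(s+a,2\mathbb Z)-\operatorname{dist}(s,2\mathbb Z)\big|=|a|-a^2/2\ge|a|/2.\tag{7}$$
By uniformity, $f(x,y)$ is the probability that an independent item lies below $x$ for user $y$. Hence
$$1-\rho(y,z)\ge\mathbb E|f(x,y)-f(x,z)|\ge\tfrac12\mathbb E|\ell(y)-\ell(z)|\ge\|y-z\|_\infty/K.\qquad∎$$

**Proof of Proposition 2.** For the lower bound, repeat case (a) of Theorem 3 with every entry of $\mathcal S\cap\Omega$ declared crowded. Then $F''=F'$ and $\mathbb EY\le m$. The Gaussian bound applies to the ratings themselves, and Lemma 10 is not needed.

For the upper bound, put $\lambda(t)=(t/(t+\nu))^2$, so that (2) holds. Replace Group-Rank as follows. For each item $i$, split its raters in $U$ evenly into $M$ folds, let $\hat F_i$ be the median of the fold means, and rank the items by $\hat F$.

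Assume the hypotheses of Lemma 4. Except with probability $n^{-8}$, every item has at least $|U|p/2$ raters, so every fold has at least $\max\{1,4\nu^2/h^2\}$ members. By Chebyshev's inequality and (F2), $|\hat F_i-F_{iu}|\le2h$ for all $i$, except with total probability $n^{-7}$. This gives the conclusion of Lemma 4.

In Neighbor-Test, use $Z_a(i)=\mathbf 1\{(i,a)\in\Omega\}(H_{ia}-\hat F_i)/(ph)$. Then $\mu_a=(F_{\cdot a}-\hat F)/h$, and the coordinates of $Z_a$ are independent with second moments at most $C/(p\lambda(h))$. This gives the conclusions of Lemma 6. For $\Delta=\mu_u-\mu_v$ and $(i,j)\in\mathcal D$, we have $|\Delta(i)|+|\Delta(j)|\ge2\kappa$, and summing over $\mathcal D$ gives (P2). Lemma 7 and Appendix B now apply unchanged. ∎

## Appendix F: Useful Bounds

**(F1) Chernoff–Hoeffding.** If $X$ is binomial, then $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$, and $\Pr(X\ge2a)\le e^{-a/3}$ for $a\ge\mathbb EX$. A U-statistic of order two on $N$ i.i.d. points, with a $\{0,1\}$-valued kernel of mean $q$, is at most $q/2$ with probability at most $e^{-\lfloor N/2\rfloor q/8}$ (Hoeffding, 1963).

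**(F2) Majority vote.** If $M$ independent votes are each wrong with probability at most $1/4$, then at least half are wrong with probability at most $e^{-M/8}$.

**(F3) Efron–Stein.** If $X$ is a function of independent variables and $X^{(k)}$ is obtained by resampling the $k$th, then $\operatorname{Var}X\le\frac12\sum_k\mathbb E(X-X^{(k)})^2$.

**(F4) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For independent integrable random vectors $\Xi_a\in\mathbb R^N$ and independent uniform signs $\varepsilon_a$,
$$\mathbb E\max_{\psi\in\{\pm1\}^N}\sum_a\big(|\psi^\top\Xi_a|-\mathbb E|\psi^\top\Xi_a|\big)\le2\,\mathbb E\Big\|\sum_a\varepsilon_a\Xi_a\Big\|_1.$$

**(F5) Grothendieck's inequality.** Put $\|\Xi\|_{\infty\to1}=\max\psi^\top\Xi\psi'$, where the maximum is over sign vectors $\psi,\psi'$. Then $|\langle\Xi,W\rangle|\le2\|W\|_{\max}\|\Xi\|_{\infty\to1}$.

**(F6) Distances between laws.** The total variation distance between $N(a,\nu^2I)$ and $N(b,\nu^2I)$ is at most $\min\{\mathbf 1\{a\ne b\},\|a-b\|_2/(2\nu)\}$. Also, $\mathrm{KL}(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(b))\le(a-b)^2/b$, and Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
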